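\documentclass[11pt]{article}
\usepackage{amssymb,latexsym,amsmath,amsthm,amsfonts}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\sigS}{\mathcal{S}}
\newcommand{\ess}{\subseteq^{*}}
\newcommand{\ccc}{\mathrm{ccc}}
\newcommand{\MA}{\mathrm{MA}_{\aleph_1}}
\newcommand{\head}[1]{\vskip.15in\noindent{\bf #1}}
\newenvironment{pf}[1][Proof]{\par\noindent{\bf #1:}}{\hfill$\Box$\par\vskip.1in}

\begin{document}

\title{Uniform Approximation of Vapnik-Chervonenkis Classes\\ without a Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adams and Nobel proved that a family of finite Vapnik-Chervonenkis (VC)
dimension in a probability space admits finite partitions under which all
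of its members have small boundary. Boundaries depend on the measure only
through its null sets, and we ask whether the theorem holds for an arbitrary
$\sigma$-ideal of null sets. The countable chain condition is necessary. We
show that its sufficiency is independent of ZFC, and remains so when
Suslin's hypothesis is added to the axioms. In dual VC dimension one,
sufficiency is equivalent to Suslin's hypothesis, and in every dimension it
follows from Martin's axiom $\MA$. Our main result is that, under the
continuum hypothesis, it fails for a family of closed subsets of a Polish
space having dual dimension at most two. We also show in ZFC that the chain
condition suffices for separable families, and we identify the subadditive
capacities for which the theorem is true.
\end{abstract}

\section{Introduction}

Let $(\X,\sigS)$ be a measurable space and let $\C \subseteq \sigS$. A finite
set $D \subseteq \X$ is shattered by $\C$ if each of its subsets has the form
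$C \cap D$ with $C \in \C$. The VC dimension $\dim(\C)$ is the supremum of the
sizes of shattered sets \cite{VC71}, and $\C$ is a VC class when this number
is finite. Sets $C_1,\ldots,C_m$ are Boolean independent if they cut $\X$
into $2^m$ non-empty parts. The dual dimension $\dim^*(\C)$ is the supremum
of the sizes of Boolean independent subfamilies of $\C$. By a result of
Assouad \cite{Assouad83}, either both dimensions are finite or neither is.

Given a probability measure $\mu$ and a finite measurable partition $\pi$,
the $\pi$-boundary $\partial(C:\pi)$ is the union of those cells in which both
$C$ and $C^c$ have positive measure. Adams and Nobel \cite{AN} showed that
\begin{equation}
\label{AN}
\inf_\pi \, \sup_{C \in \C} \, \mu(\partial(C:\pi)) = 0
\end{equation}
for every VC class, with no regularity assumptions on the class or the
space. For separable classes they deduced finite bracketing numbers and
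uniform laws of large numbers under ergodic sampling.

The boundary involves $\mu$ only through its null sets, so it makes sense for
any notion of negligible set. Let $\I \subseteq \sigS$ be a $\sigma$-ideal with
$\X \notin \I$. We call the members of $\I$ {\em null} and the other
measurable sets {\em positive}. Two sets {\em overlap} if their intersection
is positive, and $A \ess B$ means that $A \setminus B$ is null. A set $C$
{\em splits} $A$ if both $C$ and $C^c$ overlap $A$, and $\partial(C:\pi)$ is the
union of the cells of $\pi$ that $C$ splits. We say that $\C$ is
{\em finitely approximable modulo} $\I$ if there are finite measurable
partitions $\pi_1,\pi_2,\ldots$ such that
\begin{equation}
\label{FA}
\bigcap_{n \geq 1} \partial(C_n : \pi_n) \in \I
\ \mbox{ for every sequence } \ C_1, C_2, \ldots \in \C .
\end{equation}
For the null ideal of a probability measure, (\ref{FA}) is equivalent to
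(\ref{AN}); see Lemma \ref{Konig}. This raises the question of what the
theorem requires of the null sets.

One requirement is easy to find. The ideal satisfies the countable chain
condition (ccc) if among any uncountably many positive sets there are two
that overlap. Note that
\begin{equation}
\label{inside}
C \ess \partial(C:\pi) \ \mbox{ whenever no positive cell $A \in \pi$
satisfies $A \ess C$.}
\end{equation}
If the ccc fails then, as $\I$ is a $\sigma$-ideal, there are $\aleph_1$
disjoint positive sets. They form a class with $\dim = \dim^* = 1$. Given
countably many partitions, (\ref{inside}) applies to one of these sets and
all of the partitions at once, so the class is not finitely approximable.
The question is therefore whether the following statement is true.

\begin{quote}
(UA) \ {\em Modulo any ccc $\sigma$-ideal on any measurable space, every VC
class of measurable sets is finitely approximable.}
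\end{quote}

The answer involves a sequence of stronger chain conditions. An
{\em $r$-box} is an $r$-tuple of positive sets, called its sides. Two
$r$-boxes overlap if their $i$th sides overlap for every $i$. We say that
$\I$ satisfies $\ccc_r$ if among any uncountably many $r$-boxes there are two
that overlap. Thus $\ccc_1$ is the ccc. Our main result is a counterexample
to (UA) under the continuum hypothesis (CH).

\begin{thm}
\label{Main}
Assume CH. For every $k \geq 1$ there are a $\sigma$-ideal $\I$ of Borel
subsets of $\omega^\omega$ and a family $\C$ of closed subsets of
$\omega^\omega$ such that $\I$ satisfies $\ccc_k$, $\dim(\C) \leq 3k$, and $\C$
is not finitely approximable modulo $\I$. When $k=1$ one also has
$\dim^*(\C) \leq 2$.
\end{thm}

Two further theorems, both proved in ZFC, show how little room there is for
such an example. As in \cite{AN}, a family is separable if each member is
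the pointwise limit of a sequence drawn from a fixed countable subfamily.

\begin{thm}
\label{Suff}
Let $\dim(\C) \leq d < \infty$. Then $\C$ is finitely approximable modulo
$\I$ if (i) $\I$ satisfies $\ccc_{d+1}$, or (ii) $\I$ satisfies the ccc and
$\C$ is separable.
\end{thm}

Suslin's hypothesis (SH) asserts that a dense linear order with no
uncountable family of disjoint open intervals is separable. Equivalently,
every uncountable tree has an uncountable chain or an uncountable antichain
\cite[Chapter 9]{Jech}.

\begin{thm}
\label{One}
The following are equivalent: SH; statement (UA) for classes with
$\dim^*(\C) \leq 1$; statement (UA) for classes with $\dim(\C) \leq 1$.
\end{thm}

Martin's axiom $\MA$ is consistent with ZFC \cite{SolTen71}. It implies SH,
and it implies that finite products of ccc partial orders are ccc
\cite[Chapter 16]{Jech}. Applied to the positive sets ordered by inclusion,
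this shows that under $\MA$ every ccc ideal satisfies $\ccc_r$ for all $r$,
so (UA) holds by Theorem \ref{Suff}. On the other hand, Jensen proved that
SH is consistent with CH (see \cite{DevJoh74}). Theorem \ref{Main} then gives
the following answer to our question.

\begin{cor}
\label{Indep}
If ZFC is consistent, then (UA) can be neither proved nor refuted in
ZFC $+$ SH.
\end{cor}

In particular, there is a model of set theory in which (UA) is true in dual
dimension one and false in dual dimension two. Higher dimensional VC classes
thus present an obstruction to approximation that does not come from a
Suslin line.

Van Handel \cite{vH} extended (\ref{AN}) to classes of functions and to
classes with no infinite Boolean independent sequence, and Kwapie\'n
\cite{Kw} gave another account of it. These proofs, like the original, take
weak limits in $L_2(\mu)$. Additional axioms have been used in VC theory to
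study irregular classes and spaces under probability measures; see Pestov
\cite{Pestov} and \cite[Appendix C]{vH}. The independence found here has a
different source, since (\ref{AN}) holds for all classes and spaces. Boolean
algebras generated by families without large independent subfamilies are
studied by Avil\'es, Mart\'{\i}nez-Cervantes and Plebanek \cite{AMP}. Suslin
lines already appear as an obstacle in Maharam's work on the algebraic
description of measure algebras \cite{Maharam47}.

Part (i) of Theorem \ref{Suff} is a version in dimension $d$ of Kurepa's
theorem \cite{Kurepa50} that the square of a Suslin line is not ccc. Part
(ii) is proved by continuing the splitting set construction of \cite{AN}
through the countable ordinals. For Theorem \ref{Main} we attach a tree of
countable ordinals to each cylinder of a sequence space, and regraft the
tree whenever the cylinder is refined. A coloring due to Galvin
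\cite{Galvin80} restricts the grafts, so that any two of the resulting closed
sets meet in at most $k$ places while the chain condition still holds. The
idea of closed sets that are assembled from parts of earlier ones goes back
to Jensen's forcing with perfect trees \cite{Jensen70}.

\subsection{Overview}

Section \ref{SecSuff} contains the proof of Theorem \ref{Suff} and its
consequences for measures and capacities. Classes of dimension one are
treated in Section \ref{SecOne}. The construction behind Theorem \ref{Main}
occupies Section \ref{SecMain}, and can be read independently of the other
two sections.

\section{Sufficient Conditions for Finite Approximation}
\label{SecSuff}

Refining a partition can only shrink a boundary, so the partitions in
(\ref{FA}) may be taken to refine one another. We will use repeatedly the
fact that, if a union of cells of $\pi$ overlaps $\partial(C:\pi)$, then it is
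split by $C$.

\subsection{Unsplit Boxes}

Call a box {\em unsplit} if no single member of $\C$ splits all of its sides.
The next lemma uses a shrinking argument familiar from the Ramsey theory of
graphs with a forbidden pattern ({\it cf.} \cite{EHP}).

\begin{lem}
\label{Box}
If $\dim(\C) \leq d$, then every positive set $A$ contains the sides of an
unsplit $(d+1)$-box.
\end{lem}

\begin{pf}
Suppose not, and begin with $A_0 = \cdots = A_d = A$. Consider the sets
$J \subseteq \{0,\ldots,d\}$ one at a time. Choose $C_J \in \C$ that splits all
of the current sets, and replace $A_i$ by $A_i \cap C_J$ if $i \in J$ and by
$A_i \setminus C_J$ otherwise. The sets remain positive. At the end choose
$x_i \in A_i$. Then $x_i \in C_J$ if and only if $i \in J$, so the points
$x_0,\ldots,x_d$ are distinct and are shattered.
\end{pf}

\begin{pf}[Proof of Theorem \ref{Suff}(i)]
Take a maximal family of unsplit $(d+1)$-boxes, no two of which overlap. By
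$\ccc_{d+1}$ it is countable. List its members, and let $\pi_n$ be the
partition generated by the sides of the first $n$ of them. Suppose that
$A = \bigcap_n \partial(C_n:\pi_n)$ is positive for some sets $C_n \in \C$.
Lemma \ref{Box} provides an unsplit box with sides in $A$, and by maximality
this box overlaps some member of the family, say the $n$th. Each side of the
$n$th box is then a union of cells of $\pi_n$ that overlaps
$\partial(C_n:\pi_n)$. Hence $C_n$ splits all of these sides, a contradiction.
\end{pf}

For example, every VC class of Borel sets in a Polish space is finitely
approximable modulo the meager sets. Indeed, each non-meager Borel set is
comeager in one of countably many basic open sets, so $\ccc_r$ holds for all
$r$.

\subsection{Separable Families}

Say that a countable field $\A \subseteq \sigS$ {\em resolves} a set $C$ if the
members of $\A$ that are not split by $C$ cover $\X$ up to a null set. The
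next result shows that (UA) is unchanged if one asks only for approximation
of each set separately along a common sequence of partitions.

\begin{prop}
\label{Equiv}
If $\I$ satisfies the ccc and $\C$ is a VC class, the following are
equivalent.
\begin{enumerate}
\item[(a)] $\C$ is finitely approximable modulo $\I$.
\item[(b)] Some countable field resolves every member of $\C$.
\item[(c)] There is a countable $\C_0 \subseteq \C$ such that any finitely many
sets split by a single member of $\C$ are split by a single member of $\C_0$.
\end{enumerate}
\end{prop}

\begin{pf}
To obtain (b) from (a), apply (\ref{FA}) to constant sequences and take the
field generated by the cells.

Suppose that $\A$ is as in (b). For each pair $A, A' \in \A$, put into $\C_0$
one set $C \in \C$ with $A \ess C$ and $A' \ess C^c$, if there is one. Let
$C \in \C$ split $B_1,\ldots,B_m$. Each $B_i \cap C$ overlaps a member of $\A$
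that $C$ does not split. The union $A$ of these $m$ members satisfies
$A \ess C$ and overlaps every $B_i$. In the same way we find $A' \ess C^c$ in
$\A$ that overlaps every $B_i$. The member of $\C_0$ chosen for $(A,A')$ splits
every $B_i$, which proves (c).

Under (c), each $\pi$-boundary of a member of $\C$ lies in the $\pi$-boundary
of a member of $\C_0$. It therefore remains to prove (a) when $\C$ is
countable. Suppose that it fails. We define positive sets $S_\alpha$,
$\alpha < \omega_1$, by recursion. Let $\A_\alpha$ be the countable field
generated by $\C$ and the sets $S_\beta$ with $\beta < \alpha$. Choose refining
finite partitions $\pi_n$ such that every member of $\A_\alpha$ is a union of
cells of some $\pi_n$, and then choose $C_n \in \C$ so that
$S_\alpha = \bigcap_n \partial(C_n:\pi_n)$ is positive. By taking $n$ large one
sees that
\begin{equation}
\label{cosplit}
\begin{array}{l}
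\mbox{any finitely many members of $\A_\alpha$ that overlap $S_\alpha$}\\
\mbox{are split by a single member of $\C$.}
\end{array}
\end{equation}

For every $L$, any uncountably many positive sets include $L$ whose
intersection is positive. Indeed, if this is true for $L$, we can select
uncountably many disjoint groups of $L$ indices with positive intersections.
Two of these intersections overlap, so the claim is true for $2L$.

Fix $\alpha_1 < \cdots < \alpha_L$ such that the sets
$Q_l = S_{\alpha_1} \cap \cdots \cap S_{\alpha_l}$ are positive for $l \leq L$, and
let $Q_0 = \X$. Suppose that $D_{l+1},\ldots,D_L \in \C$ cut $\X$ into
$2^{L-l}$ parts $B$, all of which overlap $Q_l$. This holds trivially when
$l = L$. The sets $B \cap Q_{l-1}$ belong to $\A_{\alpha_l}$ and overlap
$S_{\alpha_l}$, so by (\ref{cosplit}) some $D_l \in \C$ splits them all. This
gives the same assertion with $l-1$ in place of $l$. When $l=0$ we have $L$
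Boolean independent members of $\C$. Since $L$ was arbitrary,
$\dim^*(\C) = \infty$, a contradiction.
\end{pf}

\begin{pf}[Proof of Theorem \ref{Suff}(ii)]
Suppose that $C_m \to C$ pointwise and that $C$ splits $B$. The positive set
$B \cap C$ is the union over $M$ of the sets $B \cap \bigcap_{m \geq M} C_m$, so
one of these is positive. The same applies to complements. Hence $C_m$
splits $B$ for all large $m$, and a separable family satisfies condition (c).
\end{pf}

\subsection{Measures and Capacities}

By a {\em capacity} we mean a monotone, subadditive function
$\nu: \sigS \to [0,1]$ with $\nu(\emptyset) = 0$ and $\nu(\X) = 1$, such that
$\nu(A_n) \to \nu(A)$ when $A_n \uparrow A$. An example is the supremum of any
non-empty family of probability measures. The sets of capacity zero form a
$\sigma$-ideal $\I_\nu$, and in this subsection boundaries refer to $\I_\nu$. A
capacity is {\em continuous} if $\nu(A_n) \to 0$ when $A_n \downarrow \emptyset$.

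\begin{lem}
\label{Konig}
Let $\nu$ be a continuous capacity. A family $\C$ is finitely approximable
modulo $\I_\nu$ if and only if
$\inf_\pi \sup_{C \in \C} \nu(\partial(C:\pi)) = 0$.
\end{lem}

\begin{pf}
The condition is clearly sufficient. Suppose that the infimum exceeds
$\eta > 0$, and let $\pi_1,\pi_2,\ldots$ be refining partitions. The sequences
$(\partial(C:\pi_1),\ldots,\partial(C:\pi_n))$ with $C \in \C$ and
$\nu(\partial(C:\pi_n)) > \eta$ form an infinite tree with finite levels.
K\"onig's lemma gives a decreasing sequence of sets $\partial(C_n:\pi_n)$, each
of capacity greater than $\eta$. By continuity and subadditivity their
intersection has capacity at least $\eta$, so (\ref{FA}) fails.
\end{pf}

For capacities our question has a complete answer in ZFC.

\begin{cor}
\label{Cap}
A capacity $\nu$ satisfies $\inf_\pi \sup_{C \in \C} \nu(\partial(C:\pi)) = 0$ for
every VC class $\C \subseteq \sigS$ if and only if it is continuous.
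\end{cor}

\begin{pf}
Let $\nu$ be continuous. In view of Theorem \ref{Suff}(i) and Lemma
\ref{Konig}, it is enough to verify $\ccc_r$ for every $r$. If this fails,
there are $\delta > 0$ and infinitely many pairwise non-overlapping $r$-boxes
whose sides have capacity at least $\delta$. Color each pair of boxes by a
coordinate in which their sides do not overlap. Ramsey's theorem yields
pairwise non-overlapping sets $B_1,B_2,\ldots$ with $\nu(B_m) \geq \delta$.
After removing null sets they are disjoint, and the sets
$\bigcup_{m \geq n} B_m$ contradict continuity.

Conversely, suppose that $A_n \downarrow \emptyset$ and $\nu(A_n) > \eta > 0$ for
all $n$. Since $A_n \setminus A_m \uparrow A_n$ as $m \to \infty$, there are disjoint
sets $C_1,C_2,\ldots$ of capacity greater than $\eta$. They form a VC class.
For any finite partition $\pi$, (\ref{inside}) applies to all but finitely
many $C_j$, and for these $\nu(\partial(C_j:\pi)) > \eta$.
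\end{pf}

Taking $\nu = \mu$ gives a proof of (\ref{AN}) that uses neither weak limits
nor covering numbers. The corollary is more general, because Talagrand
\cite{Tala08} constructed a continuous submeasure whose null sets are not
those of any finite measure.

\section{Dimension One and Suslin's Hypothesis}
\label{SecOne}

This section contains the proof of Theorem \ref{One}. By Proposition
\ref{Equiv} we may work with resolving fields throughout.

\head{Necessity of SH.}
If SH fails, there is a dense, complete, non-separable linear order $\X$ with
no uncountable family of disjoint open intervals. In its order topology $\X$
is locally compact, so non-empty open sets are non-meager. Let $\I$ be the
ideal of meager Borel sets. For each positive set $A$ there is a non-empty
open interval $J_A \ess A$, and it follows that $\I$ satisfies the ccc. The
half-lines $C_a = \{x : x < a\}$ form a class with $\dim = \dim^* = 1$.

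Suppose that a countable field $\A$ resolves every half-line. If $a < b$, the
interval $(a,b)$ overlaps some $A \in \A$ that is split by neither $C_a$ nor
$C_b$. Then $A \ess [a,b]$, and hence $J_A \subseteq [a,b]$. Choosing a point of
$J_A$ for each positive $A \in \A$, we obtain a countable dense subset of $\X$,
a contradiction.

\head{Dual dimension one.}
Assume SH, let $\I$ satisfy the ccc, and let $\dim^*(\C) \leq 1$. An atom of a
countable family is a set obtained by choosing each member or its complement
and intersecting the choices. We claim that there is a countable
$\C' \subseteq \C$, no atom of which is split by a member of $\C$.

If not, there is an increasing sequence of countable families
$\C_\alpha \subseteq \C$, $\alpha < \omega_1$, such that some atom $A_\alpha$ of
$\C_\alpha$ is split by a member of $\C_{\alpha+1}$. For $\alpha < \beta$, either
$A_\beta$ is disjoint from $A_\alpha$, or $A_\beta \subseteq A_\alpha$ and
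$A_\alpha \setminus A_\beta$ is positive. The positive sets $A_\alpha$ therefore
form an uncountable tree under reverse inclusion. The members of an
antichain are disjoint, as are the differences of consecutive members of a
chain. By the ccc all chains and antichains are countable, contrary to SH.

Let $\A$ be the field generated by $\C'$ and its positive atoms. It is
countable by the ccc. Fix $C \in \C$, and let $B$ be the part of $\X$ that is
not covered by members of $\A$ unsplit by $C$. Every member of $\A$ that
intersects $B$ is split by $C$. If $B$ intersected both $D$ and $D^c$ for some
$D \in \C'$, then $C$ and $D$ would be Boolean independent. Thus $B$ lies in one
atom of $\C'$. If $B$ were positive, that atom would belong to $\A$ and be
split by $C$. Hence $B$ is null, and $\A$ resolves $C$.

\head{VC dimension one.}
Assume SH and the ccc, and let $\dim(\C) \leq 1$. Taking symmetric differences
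with a fixed member of $\C$ changes neither the dimension nor the existence
of a resolving field, so we may suppose that $\emptyset \in \C$. For each
$D \in \C$ the sets $C \cap D$, $C \in \C$, then form a chain, since otherwise two
points of $D$ would be shattered.

By the ccc there are $D_1,D_2,\ldots \in \C$ whose union $Y$ satisfies
$C \ess Y$ for every $C \in \C$. A chain has dual dimension at most one, so
there are countable fields $\A_j$ resolving all of the sets $C \cap D_j$. If
$C \cap D_j$ does not split $A$, then $C$ does not split $A \cap D_j$. Moreover,
no $C \in \C$ splits $Y^c$. The field generated by $Y$, the sets $D_j$ and the
fields $\A_j$ therefore resolves every member of $\C$. This completes the
proof of Theorem \ref{One}.

\section{Proof of the Main Theorem}
\label{SecMain}

The continuum hypothesis enters only through the following coloring. The
argument is that of Galvin \cite{Galvin80}, and we include it because
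infinitely many colors are needed. For sets of ordinals, $a < b$ means that
every member of $a$ is less than every member of $b$.

\begin{lem}
\label{Galvin}
Assume CH, and let $Q$ be a non-empty countable set. There is a coloring
$c(\alpha,\beta) \in Q$ of the pairs $\alpha < \beta < \omega_1$ such that, for every
$q \in Q$, every uncountable family of disjoint non-empty finite subsets of
$\omega_1$ has members $a < b$ with $c \equiv q$ on $a \times b$.
\end{lem}

\begin{pf}
By CH, the countably infinite families of disjoint non-empty finite subsets
of $\omega_1$ can be listed as $\B_\eta$, $\eta < \omega_1$. We define
$c(\cdot,\beta)$ by recursion on $\beta$. Consider the triples $(\eta,b,q)$ such
that $\eta < \beta$, $\bigcup \B_\eta \subseteq \beta$, $b$ is a finite (possibly empty)
subset of $\beta$ with $\bigcup \B_\eta < b$, $q \in Q$, and the family
\[
\B(\eta,b,q) = \{ a \in \B_\eta : c \equiv q \mbox{ on } a \times b \}
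\]
is infinite. There are countably many such triples. List each of them
infinitely often. For each entry in turn choose $a \in \B(\eta,b,q)$ disjoint
from the earlier choices, and set $c \equiv q$ on $a \times \{\beta\}$. Assign the
remaining values arbitrarily. Then $\B(\eta, b \cup \{\beta\}, q)$ is infinite
for every triple considered.

An uncountable disjoint family includes some $\B_\eta$, and has a member $b$
lying above $\eta$ and $\bigcup \B_\eta$. Adding the elements of $b$ in increasing
order, we find that $\B(\eta,b,q)$ is infinite.
\end{pf}

\subsection{Construction of the Class}

Fix $k \geq 1$. A {\em word} is a finite, possibly empty, sequence of natural
numbers. Let $\F$ be the family of finite unions of open intervals with
rational endpoints, and let $\Sigma$ be the countably infinite set of pairs
$(w,F)$, where $w$ is a word and $F \in \F$. We work in $\X = \Sigma^\omega$, which
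is homeomorphic to $\omega^\omega$.

A {\em node} is a finite sequence $s$ of elements of $\Sigma$. Its length is
$|s|$, and $[s]$ is the set of $x \in \X$ that extend it. We write $x|n$ for the
node formed by the first $n$ entries of $x$. For a word $v$, the {\em cone}
$[s;v]$ consists of those $x \in [s]$ whose next entry $(w,F)$ has $v$ as an
initial segment of $w$. Any two cones are nested or disjoint, and $\X$ itself
is a cone.

We fix the following objects:
\begin{itemize}
\item a coloring $c$ as in Lemma \ref{Galvin}, whose colors are the sets of at
most $k$ nodes;
\item disjoint infinite sets $\Omega_1,\Omega_2,\ldots$ of natural numbers;
\item distinct real numbers $z_\alpha$, for $1 \leq \alpha < \omega_1$;
\item for $1 \leq \beta < \omega_1$ and $n \geq 0$, finite sets $H(\beta,n)$ containing
$\beta$, whose union over $n$ is the ordinal interval $[1,\beta]$.
\end{itemize}

To each node $s$ we attach a rooted tree $\tau_s$, in the sense of graph
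theory. Its vertex set is a set $V_s \subseteq \omega_1$, its root is $0$, and
every other vertex is larger than its parent. For $\beta \in V_s$, let
$K_s(\beta)$ be the finite set of vertices on the path from $0$ to $\beta$,
including both ends. For the empty node, the vertex set is $\omega_1$ and every
non-zero vertex is a child of $0$. Given $\tau_s$, the trees $\tau_t$ at the
nodes $t = s^\frown (w,F)$ are obtained in three steps.

\head{Addresses.}
Let $\gamma$ be a vertex of $\tau_s$ at distance $h(\gamma) \geq 1$ from the root.
Let $E_s(\gamma)$ be the set of proper descendants of the parent of $\gamma$ that
are less than $\gamma$ as ordinals. By recursion on $\gamma$, choose injections
$j_\gamma : E_s(\gamma) \to \Omega_{h(\gamma)}$ that omit infinitely many elements of
$\Omega_{h(\gamma)}$ and satisfy
\begin{equation}
\label{fresh}
j_\gamma(\alpha) \notin \mathrm{range}(j_\alpha)
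\ \mbox{ for all } \alpha \in E_s(\gamma).
\end{equation}
This is possible because $E_s(\gamma)$ is countable and each set
$\Omega_{h(\gamma)} \setminus \mathrm{range}(j_\alpha)$ is infinite: one alternately
assigns a value and reserves a value to be omitted. The injections depend on
$s$, but not on $(w,F)$.

For $\alpha \in E_s(\gamma)$, let $\alpha_1 < \cdots < \alpha_m = \alpha$ be the vertices
that follow the parent of $\gamma$ on the path to $\alpha$. They all belong to
$E_s(\gamma)$. The {\em address} of $\alpha$ from $\gamma$ is the non-empty word
\[
v_s(\gamma,\alpha) = (j_\gamma(\alpha_1),\ldots,j_\gamma(\alpha_m)).
\]
As $j_\gamma$ is injective, $v_s(\gamma,\alpha)$ is an initial segment of
$v_s(\gamma,\alpha')$ exactly when $\alpha \in K_s(\alpha')$.

\head{Grafting.}
Say that $w$ {\em moves} $\gamma$ if it begins with some address
$v_s(\gamma,\alpha)$. The {\em target} of $\gamma$ is the vertex $\alpha$ with the
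longest such address. Form a new tree on $V_s$ by making every moved vertex
a child of its target, leaving all other parents unchanged. Let $K'(\beta)$ be
the path to $\beta$ in the new tree.

If $\gamma$ is moved, the first entry of $w$ lies in
$\mathrm{range}(j_\gamma) \subseteq \Omega_{h(\gamma)}$. Thus all moved vertices are at
the same distance from the root of $\tau_s$. The only vertex at this distance
on the path to the target $\alpha$ of $\gamma$ is $\alpha_1$. Since $w$ begins with
$j_\gamma(\alpha_1)$, (\ref{fresh}) shows that $\alpha_1$ is not moved. Consequently
$K_s(\alpha)$ contains no moved vertex, and
\begin{equation}
\label{path}
K'(\beta) =
\begin{cases}
K_s(\beta) & \mbox{if $K_s(\beta)$ contains no moved vertex,}\\
K_s(\beta) \cup K_s(\alpha) & \mbox{if $\gamma \in K_s(\beta)$ is moved to the target $\alpha$.}
\end{cases}
\end{equation}
In the second case the new vertices are $\alpha_1,\ldots,\alpha_m$, and as ordinals
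they lie strictly between $\gamma$ and its former parent.

\head{Pruning.}
Let $n = |s|$. A vertex $\beta \neq 0$ is {\em good} if it passes two tests:
\begin{enumerate}
\item[(T1)] $s \in c(\alpha,\beta)$ for every $\alpha \in K'(\beta) \setminus K_s(\beta)$;
\item[(T2)] for every $\alpha \in H(\beta,n)$, one has $z_\alpha \in F$ if and only if
$\alpha \in K'(\beta)$.
\end{enumerate}
The root is regarded as passing both tests. Let $V_t$ be the set of
$\beta \in V_s$ for which every vertex of $K'(\beta)$ is good, and let $\tau_t$ be the
restriction of the grafted tree to $V_t$. By construction,
\begin{equation}
\label{mono}
V_t \subseteq V_s \ \mbox{ and } \ K_s(\beta) \subseteq K_t(\beta) = K'(\beta)
\ \mbox{ for } \beta \in V_t .
\end{equation}
Test (T1) will limit the number of places where two members of our class are
joined, and test (T2) will keep them apart everywhere else. The second test
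can always be passed by a suitable choice of $F$.

\begin{lem}
\label{Extend}
Let $\beta \in V_s$ and $\beta < \delta < \omega_1$. If $w$ is a word for which every
vertex of $K'(\beta)$ passes (T1), then there is a node $t = s^\frown(w,F)$ with
$\beta \in V_t$ and $\delta \notin V_t$. This applies in particular to the empty word.
\end{lem}

\begin{pf}
Let $H$ be the finite set consisting of $\delta$ and the members of $H(\gamma,n)$
for non-zero $\gamma \in K'(\beta)$. Choose $F \in \F$ so that, for $\alpha \in H$, one
has $z_\alpha \in F$ exactly when $\alpha \in K'(\beta)$. If $\gamma \in K'(\beta)$, then
$K'(\gamma) = K'(\beta) \cap [0,\gamma]$, so $\gamma$ passes (T2). Hence $\beta \in V_t$. If
$\delta \in V_s$, then $\delta$ fails (T2), because $\delta \in H(\delta,n) \cap K'(\delta)$ and
$z_\delta \notin F$. Finally, the empty word moves no vertex.
\end{pf}

Define
\[
P_\beta = \{ x \in \X : \beta \in V_{x|n} \mbox{ for all } n \geq 0 \}
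\ \mbox{ and } \
\C = \{ P_\beta : \beta < \omega_1 \}.
\]
The sets $P_\beta$ are closed, and $P_0 = \X$. A {\em piece} is a set
$P(\beta,s) = P_\beta \cap [s]$ with $\beta \in V_s$. Repeated use of Lemma
\ref{Extend} shows that every piece is non-empty. It follows from
(\ref{mono}) that
\begin{equation}
\label{nest}
P(\beta,s) \subseteq P(\alpha,s) \ \mbox{ whenever } \ \alpha \in K_s(\beta).
\end{equation}

\begin{lem}
\label{Meet}
Let $\alpha < \beta < \omega_1$.
\begin{enumerate}
\item[(a)] A point $x \in P_\beta$ lies in $P_\alpha$ if and only if
$\alpha \in K_{x|n}(\beta)$ for some $n$.
\item[(b)] $P_\alpha \cap P_\beta = U \cap P_\beta$, where $U$ is a union of at most $k$
cones.
\end{enumerate}
\end{lem}

\begin{pf}
Both statements are clear for $\alpha = 0$, so let $\alpha \geq 1$. One direction of
(a) is (\ref{nest}). For the other, let $x \in P_\alpha \cap P_\beta$, choose $n$ with
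$\alpha \in H(\beta,n)$, and write $x|(n+1) = (x|n)^\frown(w,F)$. Test (T2) for
$\alpha$ gives $z_\alpha \in F$, and test (T2) for $\beta$ then gives
$\alpha \in K_{x|(n+1)}(\beta)$.

At the empty node the path to $\beta$ is $\{0,\beta\}$. By (a), a point
$x \in P_\beta$ therefore lies in $P_\alpha$ exactly when $\alpha$ enters the path to
$\beta$ at some step from $s = x|n$ to $x|(n+1) = s^\frown(w,F)$. By (T1), this
can happen only if $s$ is one of the at most $k$ nodes in $c(\alpha,\beta)$. Fix
such a node with $\beta \in V_s$ and $\alpha \notin K_s(\beta)$, and let $\gamma$ be the
least member of $K_s(\beta)$ greater than $\alpha$. By (\ref{path}) and the
sentence following it, $\alpha$ enters at this step if and only if $\gamma$ is
moved to a target whose path contains $\alpha$. This means that
$\alpha \in E_s(\gamma)$ and that $w$ begins with $v_s(\gamma,\alpha)$. Thus $s$
contributes to $U$ either nothing or the single cone $[s; v_s(\gamma,\alpha)]$.
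\end{pf}

\subsection{Proof of Theorem \ref{Main}}

\noindent{\bf Dimension.}
Suppose that $\C$ shatters a set $D$ of $3k+1$ points. The traces of the cones
on $D$ are pairwise nested or disjoint, so $D$ can be listed as
$x_0,\ldots,x_{3k}$ in such a way that every trace is an interval. Consider
\[
\{ x_i : i \not\equiv 1 \bmod 3 \} \ \mbox{ and } \ \{ x_i : i \not\equiv 2 \bmod 3 \}.
\]
In one order or the other, these sets are $P_\alpha \cap D$ and $P_\beta \cap D$ for
some $\alpha < \beta$. The set $U$ of Lemma \ref{Meet}(b) contains the $k+1$
points $x_0,x_3,\ldots,x_{3k}$. One of its cones contains two of them, and so
contains both $x_{3i+1}$ and $x_{3i+2}$ for some $i$. One of these two points
lies in $P_\beta \setminus P_\alpha$, which contradicts the lemma. Hence
$\dim(\C) \leq 3k$.

If $k = 1$ and $\alpha < \alpha' < \beta$, then Lemma \ref{Meet}(b) shows that
$P_\alpha \cap P_\beta$ and $P_{\alpha'} \cap P_\beta$ are nested or disjoint. The three
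sets are not Boolean independent, and therefore $\dim^*(\C) \leq 2$.

\head{The ideal.}
If $x \in P(\alpha,s) \cap P(\beta,s')$ with $\alpha \leq \beta$, then by Lemma
\ref{Meet}(a) and (\ref{nest}) the piece $P(\beta,x|n)$ lies in this
intersection for all large $n$. The pieces thus form a base for a topology,
which we call the fine topology. It includes the product topology, since
$P(0,s) = [s]$. Let $\sigS$ be the Borel $\sigma$-field of the product topology,
and let $\I$ consist of those members of $\sigS$ that are meager in the fine
topology.

Every piece is positive. Indeed, given finely nowhere dense sets
$N_1,N_2,\ldots$, one can choose inside it a decreasing sequence of pieces
$P(\beta_m,s_m)$ with $|s_m| \geq m$ and $P(\beta_m,s_m) \cap N_m = \emptyset$. These
sets are non-empty and closed, and their diameters tend to zero in the usual
complete metric on $\X$, so they have a common point. In particular
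$\X \notin \I$. Every member of $\sigS$ is Borel in the fine topology, and so has
the Baire property there. Consequently,
\begin{equation}
\label{dense}
\mbox{for every positive set $A$ there is a piece $P(\beta,s) \ess A$.}
\end{equation}

\head{The chain condition.}
Consider uncountably many $k$-boxes, indexed by $\iota$. By (\ref{dense}) we
may assume that their sides are pieces. As there are only countably many
nodes, we may also assume that the sides are $P(\beta_i^\iota,s_i)$,
$1 \leq i \leq k$, where $s_1,\ldots,s_k$ do not depend on $\iota$. By the
$\Delta$-system lemma \cite[Chapter 9]{Jech}, we can pass to an uncountable
subfamily on which
\[
\bigcup_{i=1}^k K_{s_i}(\beta_i^\iota) \ = \ R \cup b^\iota ,
\]
where $R$ is a fixed finite set containing $0$, and the sets $b^\iota$ are
disjoint from $R$ and from one another. Thinning further, we may suppose that
$R < b^\iota$ for all $\iota$, and that the sets $R_i = R \cap K_{s_i}(\beta_i^\iota)$ do
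not depend on $\iota$. Thus $R_i$ is a common initial segment of the paths
$K_{s_i}(\beta_i^\iota)$.

If two of the sets $b^\iota$ are empty, the corresponding boxes are equal.
Otherwise Lemma \ref{Galvin} gives indices $\iota$ and $\kappa$ such that
\begin{equation}
\label{color}
b^\iota < b^\kappa \ \mbox{ and } \ c \equiv \{s_1,\ldots,s_k\} \mbox{ on } b^\iota \times b^\kappa .
\end{equation}
We claim that these two boxes overlap. Fix $i$, and write $s = s_i$,
$\alpha = \beta_i^\iota$ and $\beta = \beta_i^\kappa$. If $\alpha$ or $\beta$ belongs to $R$, then it
equals $\max R_i$ and lies on the path to the other, so the two sides are
nested by (\ref{nest}).

If neither belongs to $R$, let $\gamma$ be the least member of
$K_s(\beta) \setminus R$. Its parent is $\max R_i$. The vertex $\alpha$ is a proper
descendant of $\max R_i$, and $\alpha < \gamma$ by (\ref{color}). Hence
$\alpha \in E_s(\gamma)$. The word $w = v_s(\gamma,\alpha)$ moves $\gamma$ to the target
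$\alpha$, and $K'(\beta) = K_s(\beta) \cup K_s(\alpha)$. The paths to the vertices of
$K_s(\alpha)$ are unchanged. Each remaining vertex of $K'(\beta)$ belongs to
$b^\kappa$, and the new vertices on its path belong to $b^\iota$. By
(\ref{color}), every vertex of $K'(\beta)$ passes (T1). Lemma \ref{Extend} now
gives a node $t = s^\frown(w,F)$ with $\beta \in V_t$, and $\alpha \in K_t(\beta)$. By
(\ref{nest}),
\[
P(\beta,t) \ \subseteq \ P(\alpha,s) \cap P(\beta,s).
\]
As pieces are positive, the $i$th sides overlap. This proves that $\I$
satisfies $\ccc_k$.

\head{Failure of approximation.}
Let $\pi_1,\pi_2,\ldots$ be finite measurable partitions. For each of their
countably many positive cells $A$, use (\ref{dense}) to choose a piece
$P(\beta_A,s_A) \ess A$, and let $\delta < \omega_1$ exceed all of the ordinals
$\beta_A$. By Lemma \ref{Extend}, each $P(\beta_A,s_A)$ contains a piece disjoint
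from $P_\delta$. Hence no positive cell satisfies $A \ess P_\delta$, and
(\ref{inside}) gives
\[
P_\delta \ \ess \ \bigcap_{n \geq 1} \partial(P_\delta : \pi_n).
\]
The set $P_\delta$ is the piece determined by $\delta$ and the empty node, so it is
positive. Thus (\ref{FA}) fails for the constant sequence $C_n = P_\delta$, and
the proof of Theorem \ref{Main} is complete.

\head{Remark:}
The fine topology is a counterpart of a Suslin line that can exist when SH
is true. It is Hausdorff and ccc, and the pieces form a base of clopen sets.
This base is a VC class, as it consists of intersections of members of two
VC classes. The space is not separable. Indeed, by Lemma \ref{Galvin} any
uncountably many non-zero ordinals include a pair with
$c(\alpha,\beta) = \emptyset$, and the proof of Lemma \ref{Meet} shows that
$P_\alpha \cap P_\beta = \emptyset$ for such a pair. Each point therefore lies in only
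countably many of the finely open sets $P_\beta$.

Two quantitative points are not settled here. The transition between
Theorems \ref{One} and \ref{Main} is exact for the dual dimension, but the
example with $k=1$ is only shown to have $\dim(\C) \leq 3$, and we do not know
whether SH implies (UA) for $\dim(\C) = 2$. Also, Theorems \ref{Main} and
\ref{Suff} show that the least $r$ for which $\ccc_r$ provably suffices in VC
dimension $d$ lies between $\lfloor d/3 \rfloor + 1$ and $d+1$. It equals $2$ when
$d = 1$, by Theorem \ref{One} and the consistency of a Suslin line, but we have
not determined it for larger $d$.

\end{document}
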